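\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Honest Regression without Payments:\\ Noise in a Shared Model Can Replace Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data providers who will all use the same regression model can profit from misreporting their labels. Payments restore honesty at no loss in accuracy, while mechanisms without payments must lose at least a constant factor on worst-case features. We show that for Gaussian features in high dimension, payments are not needed, however the bounded labels are chosen. The server adds noise to the one model it publishes, and shapes the covariance so that each player suffers exactly the charge that makes honesty a dominant strategy. For $n$ players with $m\le d$ points each in $\R^d$, the excess squared loss is $O(\sqrt{d/(nm)}+1/\sqrt{dm})$. We prove that both terms are optimal up to constants among all randomized truthful mechanisms when $n\ge dm$. Every deterministic group strategyproof mechanism has constant excess loss on the same features. Finally, we obtain exact truthfulness and vanishing excess risk for the absolute, hinge, quantile and Huber losses, again with many points per player.
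\end{abstract}

\section{Introduction}
A regression model is often trained on labels supplied by the parties who will live with its predictions. Store managers report demand and receive stock according to the fitted forecast, and clients in federated learning deploy the model they helped to train. Each party wants the model to fit its own data, and can usually pull a least squares fit in its direction by exaggerating.

\citet{dekel} formalized this problem and showed that VCG payments make empirical risk minimization truthful. Without payments, the known results are mostly negative. For the absolute loss and several points per player, they proved that deterministic mechanisms lose a factor of three in one dimension, and conjectured that essentially only dictatorships remain in higher dimensions. For the squared loss and one point per player, \citet{cpps} proved that a factor of two is lost. \citet{huang} recently showed that the optimal factor with $d$ parameters is $d+1$, even if honesty need only be optimal in expectation.

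These bounds concern worst-case features. They leave open how accurate truthful regression can be on data drawn from a distribution, a direction raised by \citet{cpps}. We study this question with random features and no model for the labels: \emph{can a mechanism without payments be exactly truthful and have vanishing excess risk, and if so, at what rate?}

Our starting point is an idea of \citet{dorner}. To keep competitors honest in mean estimation, they replace a monetary penalty by noise in the estimate returned to a player, since under squared loss a unit of variance is felt as a unit of money. Their server sends a separate estimate to each player. Ours publishes a single model, so any noise reaches everybody. However, players experience this noise through different features, and a covariance matrix has of order $d^2$ free entries. We show that this suffices to charge of order $d^2$ players individually, on top of a small common baseline.

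\paragraph{Contributions} We answer the question above for Gaussian features and arbitrary bounded labels. With one point per player, the smallest excess squared loss of a truthful mechanism without payments is
\[
\Theta\Big(\sqrt{d/n}+1/\sqrt d\Big).
\]
With $m\le d$ points per player the upper bound improves by a factor $\sqrt m$, and it remains tight for $n\ge dm$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). In particular, if $d$ and $n/d$ grow and the optimal loss is bounded away from zero, the approximation factor is $1+o(1)$, against $d+1$ in the worst case. The main tool is a pricing theorem that holds for all vectors of charges simultaneously (Theorem~\ref{thm:price}). It also gives truthful mechanisms with vanishing excess risk for the absolute loss with many points per player, the setting for which \citet{dekel} turned to payments (Theorem~\ref{thm:lip}).

\section{Related work}
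\paragraph{Strategyproof regression}
With one point per player, least absolute deviations with suitable tie-breaking is group strategyproof \citep{dekel}. So are its weighted versions, the resistant hyperplane mechanisms of \citet{cpps}, and the worst-case optimal mechanism of \citet{huang}. The latter paper also obtains the tight factor $2-1/(\lceil d/2\rceil+1)$ for the squared objective when players minimize expected \emph{absolute} error. \citet{hossain} study equilibria of non-truthful regression algorithms and find that they can be very inefficient. In contrast, we take random features and bounded labels, and ask for an additive error that tends to zero.

\paragraph{Noise as a substitute for money}
Besides \citet{dorner}, \citet{czk} and \citet{clinton} corrupt the information returned to each player, in order to deter free-riding and fabrication. That variance can screen an agent with quadratic loss is known from delegation \citep{kovac}, and is a form of money burning \citep{hartline}. Noise calibrated for differential privacy gives approximate truthfulness \citep{mcsherry}, which \citet{nissim} make exact by restricting how individual players may react to the outcome. Our mechanisms are exactly truthful and have no individual channel. The charges they impose are those of \citet{clarke} and \citet{groves}. What is new is that one public random model can collect them cheaply.

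\paragraph{Random matrices and lower bound techniques}
Our pricing theorem is related to ellipsoid fitting \citep{saunderson}, which is feasible for $cd^2$ Gaussian points \citep{hsieh,tulsiani,bandeira}. There, a quadratic form must take one prescribed vector of values. We need all vectors at once, with control of the operator norm, in the spirit of Kashin representations \citep{lyubarskii}. The proof uses the random rounding nets of \citet{livshyts}. Our lower bound borrows from fingerprinting arguments in privacy \citep{bun,cai} the principle that an accurate estimator must respond to its inputs.

\section{Regression with strategic labels}
\subsection{General framework}
\paragraph{Formal setup} There are $n$ players with $m$ points each, and $N=nm$. Player $i$ has public features $X_i\in\R^{m\times d}$ and private labels $y_i\in[-1,1]^m$. We write $X$ and $y$ for the stacked data, $(x_a,y_a)$ for a single point, and $a\in I_i$ if it belongs to player $i$. We set $H_i=X_i^\top X_i$ and $H=\sum_iH_i$. For a loss $\ell$, the loss of player $i$ and the overall risk are
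\[
L_i(\theta;y_i)=\sum_{a\in I_i}\ell(x_a^\top\theta,y_a),\qquad L(\theta;y)=\frac1N\sum_iL_i(\theta;y_i).
\]
Until Section~\ref{sec:lip}, $\ell(t,y)=(t-y)^2$.

\paragraph{Players' strategies} Each player reports some $z_i\in[-1,1]^m$. A \emph{mechanism}, which may depend on $X$, maps the reports $z$ to one random model $\theta(z)\in\R^d$ with finite expected losses. All players receive this model and nothing else.

\begin{definition}
A mechanism is \emph{truthful} if for all $i$, $y_i$, $z_i$ and $z_{-i}$,
\[
\E L_i(\theta(y_i,z_{-i});y_i)\le \E L_i(\theta(z_i,z_{-i});y_i),
\]
where expectations are only over the mechanism's randomness. Its \emph{excess risk} is
\[
\sup_{y\in[-1,1]^N}\Big(\E L(\theta(y);y)-\min_{\theta}L(\theta;y)\Big).
\]
\end{definition}

\subsection{Specific instantiation: Gaussian features}
The $x_a$ are independent samples from $\cN(0,I_d)$. Any other invertible covariance reduces to this case by reparametrizing $\theta$. Probabilities in our theorems refer to $X$, and the labels may be chosen after seeing $X$. Throughout, $c,C$ and their indexed versions are positive absolute constants, $d$ exceeds an absolute constant, and
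\begin{equation}\label{eq:regime}
1\le m\le d,\qquad d\log^2d\le N\le e^d,\qquad \gamma:=\sqrt{\frac dN}+\frac1{\sqrt{dm}} .
\end{equation}
We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

\section{The cost of honesty under squared loss}
Random features alone do not rescue the known mechanisms. Following \citet{cpps}, call a deterministic mechanism for $m=1$ \emph{group strategyproof} if, for all single-peaked preferences over one's own prediction, no coalition can misreport so that one member gains and none loses.

\begin{proposition}\label{prop:gsp}
Let $m=1$. With probability at least $1-1/d$, every deterministic group strategyproof mechanism has excess risk at least $1/128$.
\end{proposition}

The reason is that such a mechanism ignores how far a label lies from its prediction. An accurate mechanism has to respond to these distances, and then has to charge players for reporting large ones. The next result quantifies the cost of doing so.

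\begin{theorem}\label{thm:lower}
With probability at least $0.99$, every truthful mechanism has excess risk at least $c\min\{\gamma,1/m\}$. In particular, if $n\ge dm$, the excess risk is at least $c\gamma/2$.
\end{theorem}

In the proof, each player's labels are randomly scaled by $1$ or $1/2$. Accuracy forces the total influence of these scales to be of order $d$, and truthfulness forces a total charge of at least the same size. The charges are linear in the second moment of the model. A positive semidefinite matrix can only correlate this strongly with a random pattern of scales if its trace is at least of order $\gamma$. Both results are proven in Appendix~\ref{app:lower}.

\section{Mechanisms that replace payments by noise}
\subsection{One noise vector, many prices}
Adding centered noise with covariance $\Sigma$ to a model increases player $i$'s expected loss by $\tr(H_i\Sigma)$, whatever their true labels are. We start from a multiple of the identity that does not depend on the reports, and therefore does not affect incentives. We then perturb it to set individual prices. The smaller the perturbation is in operator norm, the less baseline noise is needed to keep $\Sigma$ positive semidefinite.

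\begin{theorem}\label{thm:price}
There is $c_0\in(0,1]$ such that the following holds with probability at least $1-e^{-c\sqrt d}$ whenever $m\le d$ and $n\le c_0d^2$. For every $q\in\R^n$ there is a symmetric matrix $\Delta$ with $\tr\Delta=0$,
\[
\tr(H_i\Delta)=q_i\ \text{ for all }i,\qquad\text{and}\qquad \|\Delta\|\le\frac{C}{md}\max\Big\{\|q\|_\infty,\ \sqrt{\frac md}\,\|q\|\Big\}.
\]
\end{theorem}

To see the gain, take $m=1$. Each player has leverage about $d/n$, and typically needs a charge of that size. Adding independent noise along each player's feature vector would cost a constant in total. Theorem~\ref{thm:price} instead gives $\|\Delta\|=O(1/\sqrt{nd})$, so that a baseline of trace $O(\sqrt{d/n})$ suffices. Uniformity in $q$ is essential, because players choose their reports knowing $X$. The proof is in Appendix~\ref{app:price}.

\subsection{An optimal mechanism}
The server selects a uniformly random set of $n_0=\min\{n,\lfloor c_0d^2\rfloor\}$ players and ignores the other reports. In the rest of this paragraph, $X$ and $H$ refer to the $N_0=n_0m$ selected points. Let
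\[
\hat\theta(z)=H^{-1}X^\top z,\qquad P_i=X_iH^{-1}X_i^\top,\qquad r_i=X_i\hat\theta(z)-P_iz_i,\qquad \rho=32d/N_0 .
\]
The vector $r_i$ is the part of player $i$'s predictions that is due to the others, and does not depend on $z_i$. The intended charge is
\begin{equation}\label{eq:charge}
p_i(z)=z_i^\top(P_i-P_i^2)z_i-2z_i^\top P_ir_i+2\rho\sqrt m\,\|r_i\| .
\end{equation}
With $b=C_1\sqrt{d/N_0}$, the server solves the semidefinite feasibility problem
\begin{equation}\label{eq:sdp}
\Sigma\succeq0,\qquad \tr\Sigma\le2b,\qquad \tr(H_i\Sigma)=p_i(z)+\frac bd\tr H_i\quad\text{for all selected }i,
\end{equation}
and publishes a sample from $\cN(\hat\theta(z),\Sigma)$. If the selected features fail the regularity conditions in Appendix~\ref{app:upper}, it publishes $\theta=0$ regardless of the reports.

\begin{theorem}\label{thm:upper}
For a suitable constant $C_1$, this mechanism is well defined and truthful. With probability at least $1-1/d$, its excess risk is at most $C\gamma$.
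\end{theorem}

A selected player who reports $z_i$ in place of $y_i$ loses exactly $(z_i-y_i)^\top P_i(z_i-y_i)$ in expectation, whatever the others report. For $n\le c_0d^2$ and regular features, the mean of the published model is the ordinary least squares solution. The two terms of $\gamma$ correspond to the two sides of the threshold $n\approx d^2$, beyond which a covariance matrix has too few entries to set all prices freely. By Theorem~\ref{thm:lower}, discarding the additional players costs only a constant factor.

\section{Beyond the squared loss}\label{sec:lip}
For other losses, the cost of small noise depends on the true labels. However, \emph{large} symmetric noise often has a known cost. Call $\ell\ge0$ \emph{admissible} if it is convex and $1$-Lipschitz in the prediction, $\ell(0,y)\le1$, and there are $\kappa\in[1,2]$, $T\ge1$ and a function $\psi$ such that
\begin{equation}\label{eq:adm}
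\ell(t,y)+\ell(-t,y)=\kappa|t|+\psi(y)\qquad\text{whenever }|t|\ge T .
\end{equation}
This covers the absolute loss, all quantile losses, the Huber loss with unit threshold, and the hinge loss (with labels and reports in $\{\pm1\}$).

\begin{theorem}\label{thm:lip}
With probability at least $1-1/d$, for every admissible loss and every $R\ge1$ there is a truthful mechanism such that, for all labels $y$,
\[
\E L(\theta(y);y)\le\min_{\|\theta\|\le R}L(\theta;y)+CR\Big((d/N)^{1/4}+d^{-1/4}\Big).
\]
For the absolute loss and $R=4$, the minimum can be taken over all of $\R^d$.
\end{theorem}

The mechanism usually publishes a regularized empirical risk minimizer. With a small probability that does not depend on the reports, it publishes a large symmetric random vector, whose distribution collects the VCG charges. The details are in Appendix~\ref{app:lip}.

\section{Conclusion}
For Gaussian features in high dimension, noise in one shared model can do the work of individual payments, and we determined its optimal cost under squared loss. Several restrictions remain. Our guarantees are additive and need public features, bounded labels, exact solutions of the pricing equations, and players who minimize expected loss. The last assumption matters most in Theorem~\ref{thm:lip}, which uses rare large errors. We do not claim that the rate in that theorem is optimal, nor that Theorem~\ref{thm:upper} is optimal for $n<dm$. The conjecture of \citet{dekel} concerns deterministic mechanisms and is not decided here.

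\appendix

\section{Preliminaries}
We collect standard properties of Gaussian designs. For nets and Bernstein's inequality, see \citet{vershynin}.

\begin{lemma}\label{lem:reg}
Under \eqref{eq:regime}, with probability at least $1-d^{-4}$, property (a) holds, and so do (b) and (c) if $N\le d^3$.
\begin{itemize}
\item[(a)] $\frac N2I\preceq H\preceq2NI$, \ $\|H_i\|\le16d$ for all $i$, \ and $\|X\theta\|_1\ge\frac N2\|\theta\|$ for all $\theta$.
\item[(b)] $\|\sum_{i\in J}H_i\|\le C(d+|J|m\log d)$ for every set $J$ of players.
\item[(c)] $d/2\le\|x_a\|^2\le2d$ and $\langle x_a,x_{a'}\rangle^2\le Cd\log d$ for all $a\ne a'$.
\end{itemize}
\end{lemma}
\begin{proof}
The singular values of a standard Gaussian $k\times d$ matrix lie within $\sqrt d+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ \citep{davidson}. Apply this to $X$ and to each $X_i$ with $t=2\sqrt d$. For (b), apply it to the rows of each $J$ with $t^2=2d+4|J|\log(2n)$ and take a union bound.

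For a unit vector $\theta$, $\|X\theta\|_1$ has mean $N\sqrt{2/\pi}$ and is $\sqrt N$-Lipschitz in $X$. It therefore exceeds $0.7N$ on a $0.1$-net of the sphere, except with probability $21^de^{-cN}$. The bound $\|Xv\|_1\le\sqrt2N\|v\|$ extends this to the last claim of (a). Property (c) follows from chi-squared and Gaussian tail bounds and a union bound.
\end{proof}

We also use that if $\sum_{i=1}^ng_i=0$ and $S$ is a uniformly random set of $n_0$ indices, then
\begin{equation}\label{eq:sample}
\E\Big\|\sum_{i\in S}g_i\Big\|^2\le\frac{n_0}n\sum_{i}\|g_i\|^2 .
\end{equation}
Indeed, the cross terms contribute a nonnegative multiple of $\sum_{i\ne j}\langle g_i,g_j\rangle=-\sum_i\|g_i\|^2$.

\section{Proofs on the cost of honesty}\label{app:lower}
Write $\theta^\circ(y)=H^{-1}X^\top y$ and $P=XH^{-1}X^\top$. Under squared loss,
\begin{equation}\label{eq:pyth}
L(\theta;y)-L(\theta^\circ;y)=\frac1N\|X(\theta-\theta^\circ)\|^2 .
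\end{equation}
Under Lemma~\ref{lem:reg}(a), this lies between $\frac12\|\theta-\theta^\circ\|^2$ and $2\|\theta-\theta^\circ\|^2$.

\begin{proof}[Proof of Proposition~\ref{prop:gsp}]
Assume Lemma~\ref{lem:reg}(a). Choose $y\in[-0.1,0.1]^N$ such that no model fits more than $d$ labels exactly. This only excludes finitely many proper subspaces. Let $\theta$ be the output at $y$.

Suppose that a label lies above its prediction, and raise it to $1$. That player's prediction cannot decrease, as they would then prefer their old report. It cannot increase either, as some single-peaked preference with the old peak would then favor the new report. If another player's prediction changed, that player would strictly prefer one of the two outcomes under some single-peaked preference, and the pair could manipulate jointly. Hence all predictions, and thus $\theta$, are unchanged. The same holds for lowering to $-1$ a label that lies below its prediction.

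Fix a unit vector $v$ with $x_a^\top v\neq0$ for all $a$, and let $s_a$ be the sign of $y_a-x_a^\top\theta$. Obtain $y^+$ from $y$ by replacing $y_a$ with $s_a$ whenever $s_ax_a^\top v>0$, and $y^-$ by doing so whenever $s_ax_a^\top v<0$. Changing one label at a time shows that both profiles have output $\theta$. For the at most $d$ points with $s_a=0$ we have $y_a^+=y_a^-$. For all others, $y_a^+-y_a^-$ has the sign of $x_a^\top v$ and magnitude at least $0.9$. Thus
\[
\langle Xv,y^+-y^-\rangle\ge0.9\big(N/2-\sqrt{2dN}\big)\ge N/4 .
\]
As $\|Xv\|^2\le2N$, this gives $\|Py^+-Py^-\|^2\ge N/32$. So $X\theta$ has squared distance at least $N/128$ from one of $Py^\pm$, and \eqref{eq:pyth} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The design.} For fixed $\beta\in\R^n$, Bernstein's inequality and a $1/4$-net give
\[
\E_X\Big\|\sum_i\beta_i(H_i-mI)\Big\|\le C\big(\sqrt{dm}\,\|\beta\|+d\|\beta\|_\infty\big).
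\]
For $\beta\sim\cN(0,I_n)$, it follows that $\E\|\sum_i\beta_iH_i\|\le C(\sqrt{Nd}+d\sqrt{\log2n}+m\sqrt n)$, which is $O(\sqrt{Nd})$ by \eqref{eq:regime}. By Markov's inequality, with probability at least $0.99$ the design satisfies both Lemma~\ref{lem:reg}(a) and
\begin{equation}\label{eq:beta}
\E_\beta\Big\|\sum_i\beta_iH_i\Big\|\le C\sqrt{Nd}.
\end{equation}
Fix such an $X$, and a truthful mechanism whose excess risk is at most some $\cE>0$. Let $\mu(y)=\E\,\theta(y)$ and $Q(y)=\E\,\theta(y)\theta(y)^\top$. By \eqref{eq:pyth}, for every $y$,
\begin{equation}\label{eq:acc}
\|\mu-\theta^\circ\|^2\le2\cE,\qquad \tr Q\le4\cE+2\|\theta^\circ\|^2\le4\cE+\frac4Ny^\top Py .
\end{equation}

\emph{Random labels.} Let $\xi\in\R^d$, $\beta\in\R^n$ and $G\in\R^{d\times d}$ have standard Gaussian entries, and let each $\epsilon_i$ be uniform on $\{\pm1\}^m$, all independently. For $\tau\in(0,1]$, set
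\[
t_i=\frac{\tau\,\epsilon_i^\top X_i\xi}{\sqrt{md}}+\beta_i+\frac{\tr(H_iG)}{d\sqrt m}.
\]
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Given the variables above, independently set $y_i=\epsilon_i$ with probability $\Phi(t_i)$, and $y_i=\epsilon_i/2$ otherwise. Given $\epsilon$, each $t_i$ is a centered Gaussian with variance at most $16+1+256$. Hence $\E[\varphi(t_i)\mid\epsilon]\ge c_2$ for an absolute constant $c_2$.

For a function $f$ of the labels, let $\partial_if=f(\epsilon_i,y_{-i})-f(\epsilon_i/2,y_{-i})$. Then $\E[f\mid\epsilon,t]$ is multilinear in the $\Phi(t_i)$, and its derivative in $t_i$ is $\varphi(t_i)\E[\partial_if\mid\epsilon,t]$. Define the total influence of a vector-valued $f$, and the total charge, by
\[
\mathcal I(f)=\sum_i\E\big[\varphi(t_i)\,\epsilon_i^\top X_i\,\partial_if\big],\qquad \mathcal C=\sum_i\E\big[\varphi(t_i)\tr(H_i\,\partial_iQ)\big].
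\]
Only finitely many label profiles occur, so Gaussian integration by parts applies. Used in $\xi$, $\beta$ and $G$ respectively, it gives
\begin{equation}\label{eq:stein}
\mathcal I(f)=\frac{\sqrt{md}}\tau\,\E\langle\xi,f\rangle,\qquad \mathcal C=\E\tr\Big(Q\sum_i\beta_iH_i\Big)=d\sqrt m\;\E\tr(QG).
\end{equation}

\emph{The total charge is large.} A player with labels $\epsilon_i/2$ has loss $\theta^\top H_i\theta-\epsilon_i^\top X_i\theta+m/4$ and must not gain by reporting $\epsilon_i$. Thus $\tr(H_i\partial_iQ)\ge\epsilon_i^\top X_i\partial_i\mu$, and $\mathcal C\ge\mathcal I(\mu)$. Since $\partial_i\theta^\circ=H^{-1}X_i^\top\epsilon_i/2$,
\[
\mathcal I(\theta^\circ)\ge\frac{c_2}2\sum_i\tr(X_iH^{-1}X_i^\top)=\frac{c_2d}2 .
\]
By \eqref{eq:acc} and \eqref{eq:stein}, $|\mathcal I(\mu)-\mathcal I(\theta^\circ)|\le d\sqrt{2m\cE}/\tau$. If $4\sqrt{2m\cE}/c_2>1$, then $\cE\ge c/m$ and we are done. Otherwise we choose $\tau=4\sqrt{2m\cE}/c_2$ and obtain $\mathcal C\ge c_2d/4$.

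\emph{A large charge requires a large error.} Given $(\xi,\beta,G)$, the $y_i$ are independent with means $\bar y_i=\frac12\E_\epsilon[\epsilon_i\Phi(t_i)]$. By Bessel's inequality, and because $\Phi$ is $1$-Lipschitz,
\[
\|\bar y_i\|^2\le\Var_\epsilon\Phi(t_i)\le\Var_\epsilon t_i=\frac{\tau^2\|X_i\xi\|^2}{md}.
\]
The conditional expectation of $y^\top Py$ is at most $\sum_i\|\bar y_i\|^2+\sum_i\tr(X_iH^{-1}X_i^\top)$, and the second sum equals $d$. Averaging over $\xi$ gives $\E[y^\top Py\mid\beta,G]\le2\tau^2N/m+d$. With \eqref{eq:acc} and our choice of $\tau$,
\[
\E[\tr Q\mid\beta,G]\le C(\cE+d/N).
\]
As $Q\succeq0$, we have $\tr(QA)\le\|A\|\tr Q$ for every matrix $A$. Combining \eqref{eq:stein} with \eqref{eq:beta} and $\E\|G\|\le2\sqrt d$ yields
\[
\frac{c_2d}4\le\mathcal C\le C\min\big\{\sqrt{Nd},\ d^{3/2}\sqrt m\big\}\,(\cE+d/N).
\]
Therefore $\cE+d/N\ge c\gamma$. Since $d/N\le\gamma/\log d$, the first claim follows for large $d$. For the second, note that $\gamma\le2/m$ when $n\ge dm$.
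\end{proof}

\section{Proof of the pricing theorem}\label{app:price}
\paragraph{Outlook} By duality, Theorem~\ref{thm:price} follows from a lower bound on the nuclear norm of all linear combinations of $n$ random matrices. We prove this for a fixed combination, then uniformly for sparse ones, and finally for all of them.

\paragraph{Definitions} Let $D=\lfloor d/2\rfloor$. Let $x_a'$ and $x_a''$ consist of the first $D$ and the next $D$ coordinates of $x_a$. Their directions $u_a,v_a$ are independent and uniform on the sphere, and independent of their lengths. Set $\omega_a=\|x_a'\|\|x_a''\|/D$. As $N\le d^3$, all $\omega_a$ lie in $[1/2,2]$ except with probability $e^{-cd}$, and we condition on such lengths. Define
\[
Z(w)=\sum_aw_au_av_a^\top\quad(w\in\R^N),\qquad M_i=\sum_{a\in I_i}\omega_au_av_a^\top .
\]
Then $\|Z(w)\|_*\le\|w\|_1$, and $DM_i$ is an off-diagonal block of $H_i$.

\begin{lemma}\label{lem:fixed}
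Fix a nonzero $w\in\R^N$ with at most $s$ nonzero entries. Then
\[
\E\|Z(w)\|_*\ge\frac{\|w\|^2}{\sqrt{\|w\|_\infty^2+3\|w\|^2/D}}\qquad\text{and}\qquad\E\|Z(w)\|_*\ge\frac{\|w\|_1}{\sqrt{1+3s/D}} .
\]
Moreover, if $w=w'+w''$ with disjoint supports and $t>0$, then except with probability $\exp(-cDt^2/\|w''\|^2)$,
\[
\|Z(w)\|_*\ge\max\big\{\|Z(w')\|_*,\ \E\|Z(w'')\|_*\big\}-t .
\]
\end{lemma}
\begin{proof}
Write $Z=Z(w)$. We have $\E\|Z\|_F^2=\|w\|^2$. In the expansion of $\tr((ZZ^\top)^2)$, only terms with paired indices have nonzero mean, so
\[
\E\tr\big((ZZ^\top)^2\big)=\sum_aw_a^4+\Big(\frac2D+\frac1{D^2}\Big)\sum_{a\ne a'}w_a^2w_{a'}^2\le\|w\|^2\big(\|w\|_\infty^2+3\|w\|^2/D\big).
\]
H\"older's inequality gives $\E\|Z\|_F^2\le(\E\|Z\|_*)^{2/3}(\E\tr((ZZ^\top)^2))^{1/3}$, which proves the first bound. The function $w\mapsto\E\|Z(w)\|_*$ is convex and invariant under permutations and sign changes. It therefore does not increase when all nonzero entries of $w$ are replaced by their average magnitude. Applying the first bound to the resulting vector proves the second.

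For the last claim, condition on $(u_a,v_a)$ for $a$ in the support of $w'$. By symmetry of $Z(w'')$ and the triangle inequality, the conditional mean of $\|Z\|_*$ is at least both $\|Z(w')\|_*$ and $\E\|Z(w'')\|_*$. As a function of the remaining vectors, $\|Z\|_*$ is $\sqrt2\|w''\|$-Lipschitz for the Euclidean product metric. On any product of spheres $S^{D-1}$, a $\Lambda$-Lipschitz function falls $t$ below its mean with probability at most $\exp(-cDt^2/\Lambda^2)$ \citep{ledoux}.
\end{proof}

\begin{lemma}\label{lem:sparse}
Except with probability $e^{-c\sqrt d}$, every $w$ with at most $4D$ nonzero entries satisfies $\|Z(w)\|_*\ge\|w\|_1/16$.
\end{lemma}
\begin{proof}
Except with probability $4N^2e^{-\sqrt D/2}$, we have $|\langle u_a,u_{a'}\rangle|,|\langle v_a,v_{a'}\rangle|\le D^{-1/4}$ for all $a\ne a'$. Let $r=\lfloor D^{1/4}/2\rfloor$. On this event, the Gram matrix of any $r$ of the $u_a$, or of the $v_a$, has all eigenvalues at least $1/2$. Hence $\|Z(w')\|_*\ge\|w'\|_1/2$ for every $r$-sparse $w'$.

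Fix a $4D$-sparse $w$ with $\|w\|_1=1$. Let $w'$ contain its $r$ largest entries in magnitude and $w''$ the rest. Then $\|w''\|^2\le1/r$, and $\E\|Z(w'')\|_*\ge\|w''\|_1/4$ by Lemma~\ref{lem:fixed}. Since $\max\{\|w'\|_1/2,\|w''\|_1/4\}\ge1/6$, the same lemma gives $\|Z(w)\|_*\ge1/8$ outside a further event of probability $e^{-cDr}$.

The set of such $w$ has a $1/16$-net in $\ell_1$ with at most $(33N)^{4D}$ elements. As $\log N\le3\log d=o(r)$, a union bound covers the net. The inequality $\|Z(\cdot)\|_*\le\|\cdot\|_1$ then covers all $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We work on the event that the conclusion of Lemma~\ref{lem:sparse} holds and $\|H_i\|\le16d$ for all $i$. Since $M_i$ has rank at most $m$ and $d\le3D$, this implies $\|M_i\|_F\le48\sqrt m$. Let $k=\lceil D/m\rceil$, so that $D\le km\le4D$. For $\lambda\in\R^n$, define
\[
M(\lambda)=\sum_i\lambda_iM_i,\qquad K(\lambda)=\min_{\lambda=\lambda'+\lambda''}m\big(\|\lambda'\|_1+\sqrt k\,\|\lambda''\|\big).
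\]
The function $K$ is a norm, and $M(\lambda)=Z(w)$ for the vector $w$ with $w_a=\omega_a\lambda_i$, $a\in I_i$. We claim that, except with probability $e^{-cd^2}$,
\begin{equation}\label{eq:dual}
\|M(\lambda)\|_*\ge10^{-3}K(\lambda)\qquad\text{for all }\lambda\in\R^n.
\end{equation}
If $n<k$, this follows directly from Lemma~\ref{lem:sparse}, so assume $n\ge k$.

\emph{A fixed vector.} Split $\lambda\ne0$ into its $k$ largest entries in magnitude, $\lambda'$, and the rest, $\lambda''$. Let $w',w''$ be the corresponding parts of $w$, and scale so that $m(\|\lambda'\|_1+\sqrt k\|\lambda''\|)=1$. Then $K(\lambda)\le1$, $w'$ is $4D$-sparse, $\|w''\|_\infty\le2/D$, and $\|w''\|^2\le4/D$.

If $m\|\lambda'\|_1\ge1/2$, Lemma~\ref{lem:sparse} gives $\|Z(w')\|_*\ge1/64$. Otherwise $\|w''\|^2\ge1/(16km)\ge1/(64D)$, and the first bound of Lemma~\ref{lem:fixed} gives $\E\|Z(w'')\|_*\ge1/256$. In both cases, the last part of that lemma shows that
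\begin{equation}\label{eq:point}
\|M(\lambda)\|_*\ge K(\lambda)/512
\end{equation}
outside an event of probability $e^{-c_1D^2}$.

\emph{A small net.} Let $\eta=10^{-5}$ and $h=\eta/(m\sqrt{kn})$, and let $\mathcal G$ be the set of points of $h\mathbb Z^n$ with $K\le2$. Since $m\|\lambda\|_1\le\sqrt{n/k}\,K(\lambda)$, these points have $\ell_1$ norm at most $2nh/\eta$. Hence
\[
|\mathcal G|\le2^n\binom{n+\lfloor2n/\eta\rfloor}{n}\le\big(2e(1+2/\eta)\big)^n.
\]
For $c_0$ small enough, \eqref{eq:point} thus holds on all of $\mathcal G$, except with probability $e^{-c_1D^2/2}$.

Now fix such a design and any $\lambda$ with $K(\lambda)=1$. Round each coordinate independently and without bias to a neighboring multiple of $h$, and call the result $\tilde\lambda$. We always have $K(\lambda-\tilde\lambda)\le mh\sqrt{kn}=\eta$, so $\tilde\lambda\in\mathcal G$ and $K(\tilde\lambda)\ge1-\eta$. In expectation over the rounding,
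\[
\E\|M(\lambda-\tilde\lambda)\|_*^2\le D\,\E\|M(\lambda-\tilde\lambda)\|_F^2\le Dh^2\sum_i\|M_i\|_F^2\le(48\eta)^2\frac D{km}\le(48\eta)^2 .
\]
Taking a rounding that meets this bound gives $\|M(\lambda)\|_*\ge(1-\eta)/512-48\eta\ge10^{-3}$. This proves \eqref{eq:dual}.

\emph{Duality.} The compact convex set $\{(\langle M_i,B\rangle)_i:\|B\|\le1\}$ has support function $\|M(\lambda)\|_*$. For every $q$ and $\lambda$,
\[
\langle\lambda,q\rangle\le K(\lambda)\,\max\{\|q\|_\infty,\|q\|/\sqrt k\}/m .
\]
By \eqref{eq:dual}, there is therefore a matrix $B$ with $\langle M_i,B\rangle=q_i$ for all $i$ and $\|B\|\le10^3\max\{\|q\|_\infty,\|q\|/\sqrt k\}/m$. Take
\[
\Delta=\frac1{2D}\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},
\]
padded with zeros if $d$ is odd. Then $\tr\Delta=0$, $\tr(H_i\Delta)=\langle M_i,B\rangle$ and $\|\Delta\|=\|B\|/(2D)$. As $k\ge d/(3m)$, this is the stated bound.
\end{proof}

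\section{Proofs on the mechanism for squared loss}\label{app:upper}
The selected players hold $N_0$ points, where $d\log^2d\le N_0\le d^3$ and $\sqrt{d/N_0}\le C\gamma$. Call a selection \emph{regular} if its features satisfy the conclusions of Lemma~\ref{lem:reg}(a)--(c) and of Theorem~\ref{thm:price}.

\begin{lemma}\label{lem:feas}
If $C_1$ is large enough, problem \eqref{eq:sdp} is feasible for every regular selection and all reports.
\end{lemma}
\begin{proof}
All matrices in this proof refer to the selection. By property (a), $0\preceq P_i\preceq\rho I$ with $\rho\le1$. Also $\sum_i\|X_i\hat\theta\|^2\le\|z\|^2\le N_0$, so $\|\hat\theta\|^2\le2$. Since $\|z_i\|\le\sqrt m$ and $\|r_i\|\le\|X_i\hat\theta\|+\sqrt m$, definition \eqref{eq:charge} gives
\begin{equation}\label{eq:pbound}
0\le p_i\le\rho\big(5m+4\sqrt m\,\|X_i\hat\theta\|\big),\qquad\|p\|\le9\rho m\sqrt{n_0}.
\end{equation}

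A few charges can be large, and we collect these separately. Let $J=\{i:\|X_i\hat\theta\|>\sqrt m\log d\}$ and $A=\sum_{i\in J}\|X_i\hat\theta\|^2$. Property (b) gives $A\le2C(d+|J|m\log d)\le2Cd+2CA/\log d$, so $A=O(d)$ for large $d$. By \eqref{eq:pbound},
\[
\sum_{i\in J}p_i\le\frac{9\rho A}{\log d}\le\frac{C\rho d}{\log d}.
\]
Pick one point $a(i)\in I_i$ for each $i\in J$, and set
\[
\Sigma_J=\sum_{i\in J}p_i\,\frac{x_{a(i)}x_{a(i)}^\top}{\|x_{a(i)}\|^4}\succeq0 .
\]
By property (c), $\tr\Sigma_J\le C\rho$, and for every selected player $i$,
\[
0\le\tr(H_i\Sigma_J)-p_i\mathbf 1\{i\in J\}\le\frac{Cm\log d}d\sum_{j\in J}p_j\le C\rho m .
\]

The remaining charges $q_i=p_i-\tr(H_i\Sigma_J)$ thus satisfy $\|q\|_\infty\le C\rho m\log d$ and $\|q\|\le C\rho m\sqrt{n_0}$. Theorem~\ref{thm:price} gives a traceless $\Delta$ with $\tr(H_i\Delta)=q_i$ and
\[
\|\Delta\|\le\frac{C\rho}d\max\big\{\log d,\sqrt{N_0/d}\big\}=\frac{32C}d\sqrt{\frac d{N_0}} .
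\]
For $C_1$ large, $\|\Delta\|\le b/d$ and $\tr\Sigma_J\le b$. Then $\Sigma=\frac bdI+\Delta+\Sigma_J$ solves \eqref{eq:sdp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The selection $S$ and its regularity do not depend on the reports. A report only matters if $S$ is regular and contains the player. In that case, by \eqref{eq:charge} and \eqref{eq:sdp}, their expected loss is
\[
\|P_iz_i+r_i-y_i\|^2+p_i(z)+\frac bd\tr H_i=(z_i-y_i)^\top P_i(z_i-y_i)+\text{terms not involving }z_i .
\]
This is minimized at $z_i=y_i$, so the mechanism is truthful.

Each fixed selection is irregular with probability at most $d^{-3}$. By Markov's inequality and a union bound, with probability at least $1-1/d$, at most a fraction $1/d$ of the selections are irregular and the full design satisfies Lemma~\ref{lem:reg}(a). Fix such a design and any labels. As $L(0;y)\le1$, irregular selections contribute at most $1/d\le\gamma$ to the excess risk.

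Let $\theta^\circ$ be the least squares solution on all data, and let $g_i=X_i^\top(y_i-X_i\theta^\circ)$. Then $\sum_ig_i=0$ and $\sum_i\|g_i\|^2\le16dN$. For regular $S$ we have $\hat\theta-\theta^\circ=(\sum_{i\in S}H_i)^{-1}\sum_{i\in S}g_i$, and the inverse has norm at most $2/N_0$. By \eqref{eq:sample},
\[
\E\big[\|\hat\theta-\theta^\circ\|^2\,\mathbf 1\{S\text{ regular}\}\big]\le64d/N_0.
\]
By \eqref{eq:pyth}, the excess risk is at most $1/d+2(64d/N_0+2b)\le C\gamma$.
\end{proof}

\section{Proofs on Lipschitz losses}\label{app:lip}
\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Select a uniformly random set $S$ of $n_0=\min\{n,\lfloor c_0d^2/m\rfloor\}$ players. Let $N_0=n_0m$ and $\alpha=\sqrt{d/N_0}$, so that $\alpha\le C(\sqrt{d/N}+1/\sqrt d)$. Here we call $S$ regular if its points satisfy Lemma~\ref{lem:reg}(c) and the conclusion of Theorem~\ref{thm:price} with each point treated as a separate player. For irregular $S$, publish $0$. As before, with probability at least $1-1/d$, at most a fraction $1/d$ of the selections are irregular and the full design satisfies Lemma~\ref{lem:reg}(a). Each $L_i$ is then $\Lambda$-Lipschitz with $\Lambda=4\sqrt{md}$, and $L$ is $\sqrt2$-Lipschitz.

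\emph{The charges.} Let $\nu=\sqrt\alpha/R$, and let $\hat\theta$ minimize
\[
F(\theta)=\sum_{i\in S}L_i(\theta;z_i)+\nu N_0\|\theta\|^2 .
\]
For $i\in S$, let $F_{-i}=F-L_i(\cdot\,;z_i)$, with minimizer $\theta_{-i}$. The Clarke charge is $\pi_i=F_{-i}(\hat\theta)-F_{-i}(\theta_{-i})$. By strong convexity and the optimality of $\hat\theta$,
\[
\nu N_0\|\hat\theta-\theta_{-i}\|^2\le\pi_i\le L_i(\theta_{-i};z_i)-L_i(\hat\theta;z_i)\le\Lambda\|\hat\theta-\theta_{-i}\| .
\]
Hence $0\le\pi_i\le\Lambda^2/(\nu N_0)=16m\alpha^2/\nu$.

\emph{The covariance.} Let $s=C_2\alpha/\nu$ for a large constant $C_2$, and let $w(g)=\min_a|x_a^\top g|$, where $a$ ranges over the selected points. The function $\Sigma\mapsto\E_{g\sim\cN(0,\Sigma)}w(g)$ is continuous and positive on the compact set
\[
\mathcal K=\Big\{\Sigma:\ \frac{s^2}{2d}I\preceq\Sigma\preceq\frac{3s^2}{2d}I\Big\}.
\]
Let $w_0>0$ be its minimum there, and let $\delta=\min\{w_0/T,\alpha\}$. This number does not depend on the reports. With $\kappa'=\kappa/\sqrt{2\pi}$, set for $i\in S$ and $a\in I_i$
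\[
\sigma_a=\frac{s\|x_a\|}{\sqrt d}+\frac{(1-\delta)\pi_i}{\kappa'm},\qquad q_a=\sigma_a^2-\frac{s^2\|x_a\|^2}d .
\]
For $C_2\ge1$ we have $0\le q_a\le Cs\alpha^2/\nu$, with $C$ independent of $C_2$. Theorem~\ref{thm:price} yields a traceless $\Delta$ with $x_a^\top\Delta x_a=q_a$ and $\|\Delta\|\le Cs\alpha/(\nu d)$. This is at most $s^2/(2d)$ for $C_2$ large. Thus $\Sigma=\frac{s^2}dI+\Delta$ lies in $\mathcal K$, has trace $s^2$, and satisfies $x_a^\top\Sigma x_a=\sigma_a^2$.

\emph{The published model.} Let $\bar w\ge w_0$ be the mean of $w$ under $\cN(0,\Sigma)$. Draw $g$ with density $w(g)/\bar w$ with respect to $\cN(0,\Sigma)$, and set
\[
\zeta=\frac{\bar w}{\delta\,w(g)}\,g .
\]
The mechanism publishes $\hat\theta$ with probability $1-\delta$, and $\zeta$ otherwise. The law of $\zeta$ is symmetric, and $|x_a^\top\zeta|\ge\bar w/\delta\ge T$ for all selected points. Since the density cancels the rescaling,
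\begin{equation}\label{eq:zeta}
\delta\,\E|x^\top\zeta|=\sqrt{2/\pi}\,\sqrt{x^\top\Sigma x}\qquad\text{for all }x\in\R^d .
\end{equation}

\emph{Truthfulness.} By \eqref{eq:adm} and \eqref{eq:zeta}, a selected player with true labels $y_i$ has expected loss
\[
(1-\delta)L_i(\hat\theta;y_i)+\sum_{a\in I_i}\Big(\kappa'\sigma_a+\frac\delta2\psi(y_a)\Big)=(1-\delta)\big(L_i(\hat\theta;y_i)+F_{-i}(\hat\theta)\big)+\text{terms not involving }z_i .
\]
Reporting $y_i$ makes $\hat\theta$ the minimizer of $L_i(\cdot\,;y_i)+F_{-i}$, and is therefore optimal.

\emph{Risk.} We have $\ell(t,y)\le1+|t|$. Together with \eqref{eq:zeta} and $H\preceq2NI$, this gives $\delta\,\E L(\zeta;y)\le\delta+\sqrt2s$.

Let $\theta_\nu$ minimize $L(\theta;y)+\nu\|\theta\|^2$, so that $L(\theta_\nu;y)\le\min_{\|\theta\|\le R}L(\theta;y)+\nu R^2$. At $\theta_\nu$, the functions $L_i+\nu m\|\cdot\|^2$ have subgradients $g_i$ with $\sum_ig_i=0$. These are subgradients of the $L_i$ minus their average, so $\sum_i\|g_i\|^2\le n\Lambda^2$. Strong convexity of $F$ gives $\|\hat\theta-\theta_\nu\|\le\|\sum_{i\in S}g_i\|/(2\nu N_0)$, and by \eqref{eq:sample} this has expectation at most $2\alpha/\nu$. Altogether,
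\[
\E L(\theta(y);y)-\min_{\|\theta\|\le R}L(\theta;y)\le\nu R^2+\frac{2\sqrt2\,\alpha}\nu+\delta+\sqrt2s+\frac1d\le CR\sqrt\alpha,
\]
which is the claimed rate.

Finally, any minimizer $\theta$ of the absolute loss satisfies $\|X\theta\|_1\le2\|y\|_1\le2N$. By Lemma~\ref{lem:reg}(a), it has norm at most $4$.
\end{proof}

\end{document}
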